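# Stagewise Boosting Algorithms with Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A stagewise booster adds one weak hypothesis per round and never changes it again. Boosters that rescale or refit earlier hypotheses reach excess loss $O(1/m)$ after $m$ rounds against every combination of bounded $\ell_1$ norm. The known dimension-free guarantees that hold at every round of a stagewise booster are polynomially slower, and their exponents vanish as the weak learner gets weaker. We determine the optimal stagewise rate when the booster chooses the target that the weak learner fits. If the learner attains a fraction $t<1$ of the best correlation, the rate for smooth convex losses is
$$\frac1m\exp\Big((4+o(1))\sqrt{\ln(1+1/t)\,\ln m}\Big),$$
and the constant $4$ is exact. We prove equally sharp results for non-smooth losses and for uniformly smooth Banach spaces of power type. In particular, greedy expansions can attain the exponent of best $m$-term approximation for every $t>0$.

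## 1. Introduction

Boosting builds an accurate predictor as a weighted sum of simple ones. In its most common form (Friedman, 2001) it is *stagewise*: each round calls a weak learner, adds a multiple of the answer to the model, and leaves all earlier terms alone. One run thus produces a nested family of models. Training can be stopped or resumed at any time, and every prefix of the ensemble is a usable predictor. In approximation theory the resulting series is called a *greedy expansion*.

This structure has appeared to cost a polynomial factor in the rate of convergence. Suppose that $f$ lies in the convex hull of a set of unit vectors in Hilbert space. Greedy methods that rescale the current model approximate $f$ to error $O(m^{-1/2})$ (Jones, 1992; Barron, 1993), which is optimal. For stagewise least squares, DeVore and Temlyakov (1996) proved the exponent $1/6$. Sil'nichenko (2004) raised it to about $0.182$, and Klusowski and Siegel (2023) showed this to be sharp. Nelson and Temlyakov (2013) state the best possible rate of greedy expansions as an open problem. Using shortened steps they obtain an exponent above $2/7$, which tends to about $0.305$ as the steps shrink.

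The gap is larger when the learner finds only a fraction $t$ of the best correlation. Rescaling methods keep the exponent $1/2$, while the exponent of the stagewise weak greedy algorithm is $O(t)$ (Livshitz and Temlyakov, 2003). Temlyakov (2025, Chapter I, §3) describes the resulting goal: modify that algorithm so that it still produces an expansion, still has a simple update, and no longer has this poor rate.

General losses show the same pattern. The bound of Zhang and Yu (2005) gives excess loss $O(m^{-1/3})$ for stagewise boosting. Mukherjee, Rudin and Schapire (2013) prove $O(m^{-1/5})$ for AdaBoost and $O(1/m)$ for a rescaled variant. The $O(1/m)$ bound of Locatello et al. (2018) is stagewise, but its constant involves the $\ell_1$ radius of a level set. That radius can grow with the dimension or be infinite.

We show that the polynomial gap disappears if the gradient is evaluated at an extrapolation of the model. The resulting algorithm makes one call and one additive update per round. It needs neither the horizon, nor the norm of the comparator, nor $t$, and it attains the optimal exponent. A factor $\exp(O(\sqrt{\ln m}))$ remains. We then prove that every stagewise booster must pay this factor, with the same constant in the exponent that our algorithm attains when tuned to $t$.

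Within one stage, our analysis is the conditional gradient argument (Frank and Wolfe, 1956; Jaggi, 2013) in a penalized form (cf. Zhang, Yu and Schuurmans, 2012). For squared loss, a stage carries the unfitted part of each target into the next call. This is the residual technique of Grubb and Bagnell (2011), and it is also the mechanism of herding (Welling, 2009; Bach, Lacoste-Julien and Obozinski, 2012). These tools suffice for a single known horizon. Our contribution concerns all horizons at once. We identify the exact rate at which the $\ell_1$ mass of the ensemble must grow as later rounds correct earlier ones.

Sections 2 and 3 define the setting and relate it to earlier work. Section 4 gives the algorithms, their guarantees and the lower bound. Complete proofs are in the appendices.

## 2. Atomic Norms and Smooth Losses

Let $X$ be a real Banach space, and write $\langle u,x\rangle$ for the action of $u\in X^*$ on $x\in X$. The main example is $L^2(\mathbb P)$ for an empirical or population distribution $\mathbb P$. The weak hypotheses form a nonempty set $\mathcal H=-\mathcal H$ in the unit ball of $X$. Define
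$$\|h\|_1=\inf\{B>0:\ h\in B\,\overline{\operatorname{conv}}\,\mathcal H\},\qquad \sigma(u)=\sup_{g\in\mathcal H}\langle u,g\rangle .$$
The atomic norm $\|\cdot\|_1$ is subadditive. Whenever it is finite,
$$\|h\|\le\|h\|_1\qquad\text{and}\qquad \langle u,h\rangle\le\sigma(u)\|h\|_1 .$$

Fix $q\in(1,2]$ and put $\theta=1-1/q$. A differentiable convex loss $R:X\to\mathbb R$ is *$(L,q)$-smooth* if, for all $x,y$,
$$R(x+y)\le R(x)+\langle\nabla R(x),y\rangle+L\|y\|^q .$$
The squared, logistic and Huber risks on $L^2(\mathbb P)$ have this property with $q=2$, so that $\theta=1/2$.

Norm approximation is another special case. Suppose the modulus of smoothness of $X$ satisfies $\rho_X(s)\le\gamma s^q$. Then $R(x)=\|f-x\|^q$ is $(L,q)$-smooth, with $L$ independent of $f$ (Xu, 1991). This covers $L_p$ for $1<p<\infty$, with $q=\min(p,2)$.

## 3. Stagewise Boosting

We measure the weak learner against the best available hypothesis. No lower bound is assumed on how good that hypothesis is.

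**Definition 1.** Let $t\in(0,1]$. A *$t$-weak learner* receives a target $u\in X^*$ and returns some $g\in\mathcal H$ with $\langle u,g\rangle\ge t\,\sigma(u)$.

**Definition 2.** A *stagewise booster* starts from $F_0=0$. In round $m$ it chooses a target, receives the learner's answer $g_m$, chooses $\eta_m\ge0$, and sets
$$F_m=F_{m-1}+\eta_m g_m .$$

The booster may be randomized, may know $R$ and $\mathcal H$, and may use unlimited computation. We seek bounds on $R(F_m)-R(h)$ that hold at every round $m$, for every $t$-weak learner, with no dependence on dimension.

### 3.1 Relationship to Previous Work on Greedy Expansions

Definition 1 is the weak greedy step of approximation theory. Matching pursuit, the weak dual greedy algorithm and ordinary gradient boosting are instances of Definition 2 with target $-\nabla R(F_{m-1})$. They differ in their step sizes.

In a space with $\rho_X(s)\le\gamma s^q$, best $m$-term approximation of an element with $\|f\|_1\le1$ has error $O(m^{-\theta})$. This order cannot be improved. For the coordinate vectors of $\ell_q$, the average of $2m$ of them has $m$-term error $m^{-\theta}/2$. The expansions of Temlyakov (2007a,b) for these spaces have exponents below $\theta/2$. With step sizes fixed in advance, the known guarantee is any exponent below $t\theta/2$ (Temlyakov, 2025, Theorem 4.3).

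Definition 2 lets the booster choose its target, as do the algorithms of Grubb and Bagnell (2011). Their guarantees assume an edge, $\langle u,g\rangle\ge\gamma\|u\|\|g\|$, which we do not assume. Freedom to choose the target is essential to our algorithms. We settle the rate question in this model, and we do not determine the best exponent when the target must be the current negative gradient.

## 4. Convergence Analysis

All rates are expressed through the following quantities, where $b>0$ is a parameter:
$$\Lambda=1+\frac1t,\qquad c_b=\frac{\ln\Lambda+2\theta b}{\sqrt b},\qquad \omega_b(m)=m^{-\theta}\exp\big(c_b\sqrt{\ln m}\big).$$
For every $b$ and $t$ we have $\omega_b(m)=m^{-\theta+o(1)}$. The smallest value of $c_b$ is
$$c_*=\sqrt{8\theta\ln(1+1/t)},\qquad\text{attained at } b=\frac{\ln\Lambda}{2\theta}.$$
The letter $C$ denotes constants that depend only on $q$, $t$ and $b$.

### 4.1 Smooth Convex Losses

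Algorithm 1 describes one stage of $n$ rounds. It keeps the model $P$ from which the stage began. The gradient is taken at a look-ahead point, which extrapolates the progress made so far to the end of the stage. Write $W_j=j(j+1)/2$ and $K=20L/\theta$.

> **Algorithm 1: Look-Ahead Stage**
>
> **Given:** model $P$, length $n$, parameter $\varepsilon\in(0,1]$.
>
> Set $\lambda=2Kn^{1-q}/\varepsilon$ and $F=Z_0=P$. For $j=1,\dots,n$:
>
> 1. Call the learner on $u_j=-\nabla R(Z_{j-1})$ to obtain $g_j$.
> 2. Set $a_j=\big(\langle u_j,g_j\rangle/(\lambda+Kj^{1-q})\big)^{1/(q-1)}$.
> 3. Update the model: $F\leftarrow F+(ja_j/W_n)\,g_j$.
> 4. Update the look-ahead point: $Z_j=P+(W_n/W_j)(F-P)$.

> **Algorithm 2: Look-Ahead Boosting**
>
> **Given:** $b>0$.
>
> Set $P_0=0$. For $k=0,1,2,\dots$, run Algorithm 1 from $P_k$ with $n_k=\lceil e^{bk^2}\rceil$ and $\varepsilon_k=(k+1)^{-2}$. Call the final model $P_{k+1}$.

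Each pass through steps 1–4 is one round in the sense of Definition 2.

For $R(x)=\|f-x\|^2$ in Hilbert space, the target after step $j$ is proportional to $\Delta_j=W_j(f-Z_j)$. This vector satisfies
$$\Delta_j=\Delta_{j-1}+j\,(f-P-a_jg_j),\qquad \frac{\Delta_j}{W_n}=(f-F)-\Big(1-\frac{W_j}{W_n}\Big)(f-P).$$
The first identity shows the carried residual. The second shows that the target is the usual residual minus a fading multiple of one stored residual.

**Theorem 1.** *Let $R$ be convex and $(L,q)$-smooth, and let the learner be $t$-weak. For every $h$ with $\|h\|_1<\infty$ and every $m\ge1$, Algorithm 2 satisfies*
$$R(F_m)-R(h)\le C\,L\,\|h\|_1^q\,(\ln em)^{3/2}\,\omega_b(m)^q .$$

The proof (Appendix A) balances two effects. While the model is worse than $h$, each stage multiplies a bound on its $\ell_1$ distance from $h$ by about $\Lambda$. This favors few stages. During a stage, however, the model still carries the error of the previous one. This favors stages of similar length. The lengths $e^{bk^2}$ make both costs $\exp(O(\sqrt{\ln m}))$.

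Taking $R(x)=\|f-x\|^q$ gives the result for expansions.

**Corollary 1.** *Suppose $\rho_X(s)\le\gamma s^q$ and $\mathcal H$ has dense span. For every $f\in X$ and every $t$-weak learner, Algorithm 2 produces a convergent expansion $f=\sum_m\eta_mg_m$. For all $h$ and $m$,*
$$\|f-F_m\|\le\|f-h\|+CL^{1/q}\|h\|_1(\ln em)^{3/2}\omega_b(m).$$

For $\|f\|_1\le1$ the error is $m^{-\theta+o(1)}$. In Hilbert space the exponent is therefore $1/2$, however weak the learner is.

### 4.2 Fixed Step Sizes and General Convex Losses

If $t$ and a budget $B>0$ are known, all step sizes can be chosen before seeing the loss. The same schedule handles non-smooth losses in Hilbert space through the Moreau envelope
$$R_\mu(x)=\min_y\Big\{R(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$
Smoothing is a standard device for conditional gradient methods (Lan, 2013), and proximal targets are used in boosting by Fouillen, Boyer and Sangnier (2018). For the empirical hinge, absolute and quantile losses, $\nabla R_\mu$ has a closed form at each example.

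> **Algorithm 3: Look-Ahead Boosting with Fixed Steps**
>
> **Given:** $b$, $t$, $B$.
>
> Run Algorithm 2, but throughout stage $k$ replace step 2 by $a_j=\rho_k:=B\Lambda^k/t$.
>
> In the non-smooth variant, for a $G$-Lipschitz loss, also replace $R$ in step 1 by $R_{\mu_k}$, where $\mu_k=\rho_k/(G\sqrt{n_k})$.

**Theorem 2.** *Let the learner be $t$-weak, let $\|h\|_1\le B$, and let $m\ge1$.*

*(a) If $R$ is convex and $(L,q)$-smooth, Algorithm 3 satisfies*
$$R(F_m)-R(h)\le CLB^q(\ln em)^{1/2}\omega_b(m)^q .$$

*(b) If $X$ is a Hilbert space and $R$ is convex and $G$-Lipschitz, the non-smooth variant satisfies, with $\theta=1/2$,*
$$R(F_m)-R(h)\le CGB(\ln em)^{1/4}\omega_b(m).$$

The proof is in Appendix B.

### 4.3 A Matching Lower Bound

The factor $\exp(c_*\sqrt{\ln m})$ is forced by the model, whether or not a booster works in stages.

**Theorem 3.** *Let $q\in(1,2]$, $t\in(0,1)$ and $0<c<c_*$. There are a countable symmetric set $\mathcal H$ of unit vectors with dense span in $\ell_q$, an element $f\in\mathcal H$, and a $t$-weak learner such that every run of every stagewise booster has*
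$$\|f-F_m\|>m^{-\theta}\exp\big(c\sqrt{\ln m}\big)\qquad\text{for infinitely many } m .$$
*The learner is deterministic, and its answer depends only on the current target. With a learner that may also depend on the history, the conclusion holds even if negative step sizes are allowed.*

Take $h=f$ and $R(x)=\|f-x\|^q$, or $R(x)=\|f-x\|$ in $\ell_2$. It follows that the constant $c_*$ cannot be lowered in Theorem 1, Corollary 1 or Theorem 2. For $q=2$ we have $qc_*=4\sqrt{\ln(1+1/t)}$, which gives the rate in the abstract.

In the construction (Appendix C), the learner returns a noisy copy of a nearly best hypothesis. The booster can cancel old noise only by using further noisy copies. A dual certificate shows that this multiplies the mass of the ensemble by nearly $\Lambda$, and that large mass forces large error.

For $q=2$ the instance can be built from $\pm1$-valued classifiers. A noisy copy then flips each prediction with a fixed probability.

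### 4.4 Reusing Earlier Hypotheses

The lower bound arises because the learner need not supply the exact negative of an earlier answer. Suppose instead that the booster may spend a round subtracting a multiple of one stored hypothesis. The output is still a series with one term per round.

Returning to earlier elements is the idea of the recursive greedy algorithm of Livshits (2006), which reaches the exponent $1/2$ in Hilbert space. Our stage analysis gives the exact order, for general losses and weak learners.

**Theorem 4.** *With such rounds allowed, there is a booster that, for every convex $(L,q)$-smooth $R$, every $t$-weak learner, every $h$ and every $m\ge1$, satisfies*
$$R(F_m)-R(h)\le\frac{36K\,(\|h\|_1/t)^q}{m^{q-1}}+\frac{18\,(R(0)-R(h))_+}{m}.$$

For norm approximation with $\|f\|_1\le1$, this is error $O(m^{-\theta})$. The proof is in Appendix D.

Some learners make subtraction an ordinary stagewise round. One example is a deterministic learner that answers $-u$ with the negative of its answer to $u$. Another is an exact learner over unit vectors in Hilbert space, which must answer the target $-g$ with $-g$. So Theorem 3 cannot be extended to $t=1$.

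## Appendix A. Convergence for Smooth Losses

Consider one run of Algorithm 1. After $J$ rounds, write
$$\alpha_J=\frac{W_J}{W_n},\qquad M_J=\sum_{j\le J}\frac{ja_j}{W_n}.$$
Thus $M_J$ is the sum of the step sizes used so far in the stage. The model is $F=(1-\alpha_J)P+\alpha_JZ_J$. By convexity, for every $h$,
$$R(F)-R(h)\le(1-\alpha_J)\big(R(P)-R(h)\big)+\alpha_J\big(R(Z_J)-R(h)\big).\tag{1}$$

**Lemma 1.** *If $\rho\ge\|h-P\|_1/t$, then for $1\le J\le n$,*
$$\alpha_J\big(R(Z_J)-R(h)\big)\le\lambda\rho^{q-1}\big((1+\varepsilon)\rho-M_J\big).$$

*Proof.* Put $E_j=R(Z_j)-R(h)$ and $s_j=\langle u_j,g_j\rangle\ge0$. Put $\gamma_j=j/W_j=2/(j+1)$. Let $\bar a_j=W_j^{-1}\sum_{i\le j}ia_i$, with $\bar a_0=0$. Then
$$Z_j-Z_{j-1}=\gamma_j\,(P+a_jg_j-Z_{j-1}),\qquad \|P+a_jg_j-Z_{j-1}\|\le a_j+\bar a_{j-1}.$$

The learner's guarantee gives $\langle u_j,h-P\rangle\le\sigma(u_j)\|h-P\|_1\le\rho s_j$. Together with convexity, this yields
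$$\begin{aligned}
\langle\nabla R(Z_{j-1}),P+a_jg_j-Z_{j-1}\rangle
&=\langle\nabla R(Z_{j-1}),h-Z_{j-1}\rangle+\langle u_j,h-P\rangle-a_js_j\\
&\le-E_{j-1}+s_j(\rho-a_j).
\end{aligned}$$
By smoothness,
$$E_j\le(1-\gamma_j)E_{j-1}+\gamma_js_j(\rho-a_j)+L\gamma_j^q(a_j+\bar a_{j-1})^q .$$
Multiply by $W_j$ and sum over $j\le J$. Since $W_j(1-\gamma_j)=W_{j-1}$ and $W_j\gamma_j^q\le2j^{2-q}$, we obtain
$$W_JE_J\le\sum_{j\le J}js_j(\rho-a_j)+2L\sum_{j\le J}j^{2-q}(a_j+\bar a_{j-1})^q.\tag{2}$$
Inequality (2) holds for any choice of the numbers $a_j\ge0$.

We next bound the second sum. Jensen's inequality gives $\bar a_{j-1}^q\le W_{j-1}^{-1}\sum_{i<j}ia_i^q$ for $j\ge2$. Also,
$$\sum_{j>i}\frac{j^{2-q}}{W_{j-1}}=\sum_{j>i}\frac{2j^{1-q}}{j-1}\le2\sum_{l\ge i}l^{-q}\le\frac{2\,i^{1-q}}{\theta}.$$
Using $(x+y)^q\le2(x^q+y^q)$ and $\theta\le1/2$, the last term of (2) is therefore at most
$$4L\Big(1+\frac2\theta\Big)\sum_{j\le J}j^{2-q}a_j^q\le\frac K2\sum_{j\le J}j^{2-q}a_j^q .$$

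Step 2 of the algorithm gives $s_j=(\lambda+Kj^{1-q})a_j^{q-1}$. Substituting into (2),
$$W_JE_J\le\lambda\sum_{j\le J}j\,a_j^{q-1}(\rho-a_j)+K\sum_{j\le J}j^{2-q}a_j^{q-1}\Big(\rho-\frac{a_j}2\Big).$$
For all $a\ge0$,
$$a^{q-1}(\rho-a)\le\rho^{q-1}(\rho-a),\qquad a^{q-1}(\rho-a/2)\le\rho^q .$$
The first inequality holds because $a\mapsto a^{q-1}$ is increasing. The second follows by treating $a\le\rho$, $\rho<a\le2\rho$ and $a>2\rho$ separately.

Finally, $\sum_{j\le n}j^{2-q}\le n^{3-q}\le2n^{1-q}W_n$. Dividing by $W_n$ gives
$$\alpha_JE_J\le\lambda\rho^{q-1}(\alpha_J\rho-M_J)+2Kn^{1-q}\rho^q .$$
The claim follows because $\alpha_J\le1$ and $2Kn^{1-q}=\varepsilon\lambda$. ∎

**Lemma 2.** *If round $m$ lies in stage $k\ge1$, then*
$$k\le1+\sqrt{(\ln m)/b}\qquad\text{and}\qquad\Lambda^kn_{k-1}^{-\theta}\le C(k+1)^\theta\,\omega_b(m).$$

*Proof.* The first claim follows from $m>n_{k-1}\ge e^{b(k-1)^2}$. For the second,
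$$m\le\sum_{i\le k}n_i\le2(k+1)e^{bk^2}\le2(k+1)e^{2bk}\,n_{k-1}.$$
Hence
$$\Lambda^kn_{k-1}^{-\theta}\le(2k+2)^\theta\, m^{-\theta}e^{k(\ln\Lambda+2\theta b)} .$$
Now apply the first claim in the exponent. ∎

**Proof of Theorem 1.** Apply Lemma 1 with comparator $P_k$ and $\rho=0$. By (1), every model $F$ in stage $k$ satisfies
$$R(F)\le R(P_k).\tag{3}$$
In particular, $R(P_k)$ is nonincreasing in $k$. This settles the case $h=0$, so assume $B:=\|h\|_1>0$.

Let $D_k$ be $B$ plus the sum of all step sizes used before stage $k$. Then $\|h-P_k\|_1\le D_k$, so Lemma 1 applies in stage $k$ with $\rho=D_k/t$. Its right side is at most
$$\delta_k:=4K(k+1)^2n_k^{1-q}(D_k/t)^q .$$
Taking $J=n_k$ gives $R(P_{k+1})-R(h)\le\delta_k$. For $k=0$ this proves the theorem at $m=1$. For a round $m$ in stage $k\ge1$, inequality (1) now gives
$$R(F_m)-R(h)\le\delta_{k-1}+\delta_k.\tag{4}$$

We may assume $R(F_m)>R(h)$. By (3), $R(P_{i+1})>R(h)$ for every $i<k$. At the end of each such stage $i$, the left side of Lemma 1 is positive. So the step sizes of that stage sum to at most $(1+\varepsilon_i)D_i/t$. It follows that $D_{i+1}\le(1+\varepsilon_i)\Lambda D_i$, and therefore
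$$D_k\le B\Lambda^k\prod_{l\ge1}(1+l^{-2})\le4B\Lambda^k .$$

Since $q-1=q\theta$, inequality (4) and Lemma 2 give
$$R(F_m)-R(h)\le8K(k+1)^2\Big(\frac{4B}t\Big)^q\big(\Lambda^kn_{k-1}^{-\theta}\big)^q\le CLB^q(k+1)^3\omega_b(m)^q .$$
By Lemma 2 again, $(k+1)^3\le C(\ln em)^{3/2}$. ∎

**Proof of Corollary 1.** Apply Theorem 1 to $R(x)=\|f-x\|^q$ and take $q$-th roots. Letting $m\to\infty$ gives $\limsup_m\|f-F_m\|\le\|f-h\|$ for every $h\in\operatorname{span}\mathcal H$. Density of the span gives convergence. ∎

## Appendix B. Convergence with Fixed Step Sizes

**Proof of Theorem 2.** The step sizes of stage $k$ sum to $\rho_k$. Therefore
$$\|h-P_k\|_1\le B+\sum_{i<k}\rho_i=B\Lambda^k=t\rho_k .$$
So (2) applies with $\rho=a_j=\rho_k$, and its first sum vanishes. For the smooth loss used in the stage,
$$\alpha_JE_J\le\frac{2L(2\rho_k)^qn_k^{3-q}}{W_{n_k}}\le16L\rho_k^qn_k^{1-q}.\tag{5}$$

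(a) Let $\delta_k$ be the right side of (5). As in Appendix A, $R(P_{k+1})-R(h)\le\delta_k$, which covers $m=1$. Inequality (1) then gives (4) in all later stages. Thus
$$R(F_m)-R(h)\le32L(B/t)^q\big(\Lambda^kn_{k-1}^{-\theta}\big)^q,$$
and Lemma 2 completes the proof.

(b) We use the standard properties of the Moreau envelope of a $G$-Lipschitz convex function. It is convex and $(1/(2\mu),2)$-smooth, and
$$R_\mu\le R\le R_\mu+\mu G^2/2 .$$
Applying (5) to $R_{\mu_k}$ gives
$$\alpha_J\big(R(Z_J)-R(h)\big)\le\frac{8\rho_k^2}{\mu_kn_k}+\frac{\mu_kG^2}2\le\frac{9G\rho_k}{\sqrt{n_k}}=:\delta_k .$$
This covers $m=1$. Inequality (1) uses only convexity, so (4) holds for $R$ itself in all later stages. Hence
$$R(F_m)-R(h)\le18\,G\,(B/t)\,\Lambda^kn_{k-1}^{-1/2},$$
and Lemma 2 applies with $\theta=1/2$. ∎

## Appendix C. The Lower Bound

**Proof of Theorem 3.** Since $c<c_*$, we can choose $\tau\in(t,1)$ with
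$$c^2<8\theta\ln(1+1/\tau).\tag{6}$$
Put $s=(1-\tau^q)^{1/q}$.

*The hypotheses.* Let $\mathcal T$ be the tree of finite sequences of positive integers. Its root is $\varnothing$, and the children of $v$ are $vi$ for $i\ge1$. Let $X=\ell_q(\mathcal T)$, with coordinate vectors $e_v$. Its dual is $\ell_{1/\theta}(\mathcal T)$. Define
$$f=\phi_\varnothing=e_\varnothing,\qquad \phi_{vi}=\tau\phi_v+s\,e_{vi},\qquad\mathcal H=\{\pm\phi_v:v\in\mathcal T\}.$$
Each $\phi_v$ is supported on $v$ and its ancestors, and has norm one by induction. The span of $\mathcal H$ contains every $e_v$, so it is dense.

*The learner.* Let $u\ne0$, so that $\sigma(u)>0$. Since $\tau>t$, some $v$ satisfies $\tau|\langle u,\phi_v\rangle|>t\sigma(u)$. Take the first such $v$ in a fixed enumeration, and let $\zeta$ be the sign of $\langle u,\phi_v\rangle$.

The coordinates $u(vi)$ tend to zero as $i\to\infty$. Hence $\zeta\phi_{vi}$ is a valid $t$-weak answer for all large $i$. The learner uses the least valid even $i$ if $\zeta=+1$, and the least valid odd $i$ if $\zeta=-1$. For $u=0$ it takes $v=\varnothing$ and $\zeta=+1$.

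Any run therefore has residuals of the form
$$r_m:=f-F_m=\phi_\varnothing-\sum_{j\le m}x_j\phi_{w_j},\qquad w_j\ne\varnothing,$$
and no node receives coefficients of both signs. So there is a map $\chi:\mathcal T\to\{\pm1\}$ with
$$\chi(\varnothing)=1,\qquad -x_j\chi(w_j)=|x_j|\quad\text{for all } j.\tag{7}$$
If negative step sizes are allowed, let the learner also skip every node it has returned before. Then (7) again holds for a suitable $\chi$. The rest of the proof uses only (7).

*A dual certificate.* Let $S_m=1+\sum_{j\le m}|x_j|$. We claim that for all $m'\ge m$,
$$(1+\tau)S_m-\tau S_{m'}\le\frac2s\,(m+1)^\theta\,\|r_{m'}\|.\tag{8}$$

Let $A=\{\varnothing,w_1,\dots,w_m\}$. Define a functional $y$ supported on $A$ by induction on depth. Set $y(\varnothing)=1$, and for $w=vi\in A$ set
$$y(w)=\frac{\chi(w)-\tau\langle y,\phi_v\rangle}{s}.$$
Then $\langle y,\phi_w\rangle=\chi(w)$ for $w\in A$, while $\langle y,\phi_{vi}\rangle=\tau\langle y,\phi_v\rangle$ for $vi\notin A$.

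By induction, $|\langle y,\phi_w\rangle|\le1$ for all $w$, and $|\langle y,\phi_w\rangle|\le\tau$ for $w\notin A$. Every coordinate of $y$ is thus at most $2/s$ in absolute value, so
$$\|y\|\le(2/s)(m+1)^\theta .$$

Now expand $\langle y,r_{m'}\rangle$. By (7), the root and the first $m$ terms contribute exactly $S_m$. A later term contributes $|x_j|$ if $w_j\in A$, and at least $-\tau|x_j|$ otherwise. Therefore
$$\langle y,r_{m'}\rangle\ge S_m-\tau(S_{m'}-S_m),$$
and Hölder's inequality gives (8).

*Growth of the mass.* Suppose, for a contradiction, that $\|r_m\|\le m^{-\theta}e^{c\sqrt{\ln m}}$ for all large $m$. Let
$$\beta=\liminf_{m\to\infty}\frac{\ln S_m}{\sqrt{\ln m}} .$$
We have $\beta\ge0$ because $S_m\ge1$. Taking $m'=m$ in (8) shows that $\beta\le c$.

Fix $\delta>0$ and set
$$d=\frac{c-\beta+2\delta}{2\theta}>0,\qquad m_k=\lceil e^{d^2k^2}\rceil .$$
Then $\sqrt{\ln m_k}=dk+o(1)$. By the assumed rate,
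$$(m_k+1)^\theta\|r_{m_{k+1}}\|=O\big(e^{(c-2\theta d)dk}\big)=O\big(e^{(\beta-2\delta)dk}\big).$$
By the definition of $\beta$, we have $S_{m_k}\ge e^{(\beta-\delta)dk+o(1)}$ for large $k$. So for $(m,m')=(m_k,m_{k+1})$, the right side of (8) is $o(S_{m_k})$. It follows that
$$S_{m_{k+1}}\ge\big(1+1/\tau-o(1)\big)S_{m_k},$$
and hence
$$\ln S_{m_k}\ge\big(\ln(1+1/\tau)-o(1)\big)k .$$

The sequence $S_m$ is nondecreasing, and $\sqrt{\ln m}\le d(k+1)+o(1)$ for $m_k\le m<m_{k+1}$. Thus $\beta\ge\ln(1+1/\tau)/d$, that is,
$$2\theta\ln(1+1/\tau)\le\beta\,(c-\beta+2\delta).$$
Letting $\delta\to0$ gives
$$2\theta\ln(1+1/\tau)\le\beta(c-\beta)\le c^2/4,$$
which contradicts (6). ∎

**Realization by classifiers.** Let $q=2$. Take independent $\pm1$-valued features $\xi_w$ for $w\in\mathcal T$, with $\mathbb E\xi_w=\tau$ for $w\neq\varnothing$. Put $f=\phi_\varnothing=\xi_\varnothing$ and $\phi_{vi}=\phi_v\xi_{vi}$. Define
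$$e_\varnothing=f,\qquad e_{vi}=\phi_v(\xi_{vi}-\tau)/s .$$
These functions have unit norm in $L^2$. They are orthogonal, because among two distinct nodes one of greatest depth contributes an independent factor of mean zero. Since $\phi_{vi}=\tau\phi_v+se_{vi}$, these classifiers form an isometric copy of the instance above.

## Appendix D. Convergence with Reuse

**Proof of Theorem 4.** For each $k\ge0$, consider a separate run of Algorithm 1 with $P=0$, $n=2^k$ and $\varepsilon=1$. Its model after $J$ steps is $Y^k_J=\alpha^k_JZ^k_J$, with $\alpha^k_0=0$. With $\rho=\|h\|_1/t$, Lemma 1 gives
$$\alpha^k_J\big(R(Z^k_J)-R(h)\big)\le4K\rho^q\,2^{k(1-q)}.\tag{9}$$

The booster starts with $F_1=Y^0_1$, for which (9) proves the claim. In epoch $k\ge1$, write $n=2^k$. The model is
$$F=Y^{k-1}_I+Y^k_J,$$
starting from $(I,J)=(n/2,0)$. Each round does one of two things:

- If $\alpha^{k-1}_I+\alpha^k_{J+1}\le1$, perform the next step of run $k$ and increase $J$ by one.
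- Otherwise, subtract the $I$-th term of run $k-1$ and decrease $I$ by one.

The first option is always available when $I=0$, and $J$ can reach $n$ only when $I=0$. So the epoch ends at $(0,n)$ after $3n/2$ rounds. Summing over epochs, every round $m$ of epoch $k$ satisfies $m\le3n$.

The increments of $\alpha^k$ are at most $2/n$, and those of $\alpha^{k-1}$ are at most $4/n$. A subtraction occurs only when $\alpha^{k-1}_I+\alpha^k_J>1-2/n$. Hence, throughout the epoch,
$$1-6/n\le\alpha^{k-1}_I+\alpha^k_J\le1 .$$
So $F$ is a convex combination of $Z^{k-1}_I$, $Z^k_J$ and $0$, with weight at most $6/n$ on $0$. By convexity and (9),
$$R(F)-R(h)\le12K\rho^qn^{1-q}+\frac6n\big(R(0)-R(h)\big)_+ .$$
Substituting $n\ge m/3$ completes the proof. ∎
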